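# On the maximum of scaled multinomial variables with small expected counts

Claude

*Autonomous unpublished manuscript*

Drop $k$ balls independently into boxes, standardize the counts, and rescale them by slowly varying coefficients. Let $\ell$ be the logarithm of the number of competing boxes. Freedman proved that the location and size of the largest scaled count are asymptotically independent, normal and double-exponential. He assumed that the coefficients have one quadratic peak, that the expected counts are large relative to $\ell^3$, and that two further growth conditions hold.

Here the two further conditions are removed, and the exact range of the limit law is found, for an explicit normalization. The peak is required of coefficients corrected for the Poisson tail. Unless the expected count $\mu$ near the peak is large relative to $\ell$, the box probabilities are taken to be smooth there, and $\mu\ge e^{-\ell}$. If their logarithmic slope at the peak is zero, the law holds if and only if $\mu/\ell\to\infty$. If the slope is bounded away from zero, it holds if and only if $\mu\ge\exp\{-o(\ell^{1/4})\}$, so the expected counts may be bounded, or even tend to zero. The subsequential limits at both boundaries are also obtained.

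## 1. Introduction

This section states the main theorem and two corollaries. Independent Poisson counts are treated in §2, and the theorem is proved in §3. Section 4 gives the limit laws at the edge of its range, and §5 proves the corollaries.

All quantities depend on an index $n\to\infty$, which is usually suppressed. Each of $k$ independent balls falls into box $j\in\mathbb Z$ with probability $p_j$. Let $N_j$ be the count in box $j$, and $\mu_j=kp_j$. Let $\varepsilon\to0$ be a scale and $c_n$ a center, and put
$$\ell=\log 1/\varepsilon,\qquad t_{nj}=\varepsilon(j-c_n),\qquad J=\{j:t_{nj}\in I\},$$
where $I$ is a fixed proper compact interval. Suppose $p_j>0$ on $J$. Given coefficients $\alpha_j\ge0$ and $\beta_j$, let
$$V_j=\alpha_j\frac{N_j-\mu_j}{\sqrt{\mu_j}}+\beta_j\sqrt{2\ell}.\tag{1.1}$$
Let $L$ be the leftmost index at which $\max_{j\in J}V_j$ is attained. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

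The starting point is Theorem 1.24 of Freedman [6]. His conditions on the coefficients are these.

- Up to $o(1/\ell)$, they equal $\alpha_n(t_{nj})$ and $\beta_n(t_{nj})$, for continuous functions converging uniformly on $I$.
- For $n\le\infty$, the sum $\alpha_n+\beta_n$ has a unique maximum, at an interior point $t_n$, with $\alpha_n(t_n)>0$ and $t_n\to t_\infty$.
- Both functions have second-order expansions at $t_n$, uniformly in $n$, with convergent coefficients, and $-(\alpha_n''+\beta_n'')/\alpha_n(t_n)\to\rho^2>0$.

There are also three growth conditions. The first keeps $\sum_Jp_j$ away from 1. The second bounds each $p_j$ by a negative power of $\ell$. The third is
$$\min_{j\in J}\mu_j/\ell^3\to\infty.\tag{1.2}$$
The conclusion is that the chance of
$$\rho\sqrt{2\ell}\,(t_{nL}-t_n)<y\quad\text{and}\quad V_L<\alpha_n(t_n)\sqrt{2\ell-2\log\ell+x}+\beta_n(t_n)\sqrt{2\ell}$$
tends to $\Phi(y)\exp\{-e^{-x/2}/(2\rho)\}$, and the maximum is unique with probability approaching one.

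To go below (1.2), the coefficients must be corrected. Define $\theta_j>0$ and $u_j$ by
$$\mu_jg(\theta_j)=\ell,\qquad u_j=\mu_je^{\theta_j},\qquad\text{where } g(\theta)=(\theta-1)e^\theta+1.\tag{1.3}$$
Thus $u_j$ is the count at which Chernoff's bound for box $j$ equals $\varepsilon$. Put
$$A_j=\alpha_j\frac{\sqrt{2\ell}}{\theta_j\sqrt{\mu_j}},\qquad G_j=\alpha_j\frac{u_j-\mu_j}{\sqrt{2\ell\mu_j}}+\beta_j.\tag{1.4}$$
Under (1.2), these are $\alpha_j$ and $\alpha_j+\beta_j$, up to $o(1/\ell)$.

Let $t_n$ converge to an interior point of $I$, and write $\tau_j=t_{nj}-t_n$. An error is called $o(\tau_j^2+1/\ell)$ if, for every $\eta>0$, there is a $\delta>0$ such that it is at most $\eta(\tau_j^2+1/\ell)$ in absolute value for $|\tau_j|\le\delta$ and all large $n$. Assume that for some numbers $a=a_n>0$ and $b=b_n$, and a fixed $\rho>0$,
$$A_j/a=1+O(|\tau_j|)+o(1/\log\ell)\quad\text{uniformly on }J,\tag{1.5}$$
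$$(b-G_j)/a=\tfrac12\rho^2\tau_j^2+o(\tau_j^2+1/\ell),\tag{1.6}$$
$$\liminf_n\ \min\{(b-G_j)/a:\ j\in J,\ |\tau_j|\ge\delta\}>0\quad\text{for every }\delta>0.\tag{1.7}$$

Near the peak, the expected counts are to be either large or smooth. The first alternative is that, for some $\delta_0>0$,
$$\mu/\ell\to\infty,\qquad\text{where }\mu=\min\{\mu_j:j\in J,\ |\tau_j|\le\delta_0\}.\tag{1.8}$$
In this case put $\gamma=0$. The second is that, for some $\mu=\mu(n)\ge\varepsilon$ and bounded sequences $\gamma$ and $\kappa$,
$$\log\mu_j=\log\mu+\gamma\tau_j+\tfrac12\kappa\tau_j^2+o(\tau_j^2+1/\ell).\tag{1.9}$$
In either case, define $\theta$ and $u$ from $\mu$ as in (1.3). The normalization is
$$y_j=\rho\sqrt{2\ell}\,\tau_j,\qquad W_j=\frac{\sqrt{2\ell}}{a}\big(V_j-b\sqrt{2\ell}\big)+d,\qquad d=\log\big(\rho\theta\sqrt{2\ell u}\big),\tag{1.10}$$
and the one growth condition is
$$\frac{\theta^2}{1+|\gamma|\sqrt\ell}\to0.\tag{1.11}$$

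**Theorem 1.12.** *Assume (1.5)–(1.7), and either (1.8) or (1.9). Then (1.11) is necessary and sufficient for*
$$P\{y_L<y\text{ and }W_L<x\}\to\Phi(y)\exp\{-e^{-x}\}\quad\text{for all real }x,y.\tag{1.13}$$
*If (1.11) holds, the maximum is unique with probability approaching one, and the points $(y_j,W_j)$, $j\in J$, converge in law to the Poisson process with intensity $\phi(y)e^{-x}\,dy\,dx$.*

Convergence of points refers throughout to the vague topology on $[-\infty,\infty]\times(-\infty,\infty]$.

Condition (1.11) always holds under (1.8). If $\gamma=O(\ell^{-1/2})$, it says $\theta\to0$, that is, $\mu/\ell\to\infty$. If $|\gamma|$ is bounded away from 0, it says $\theta=o(\ell^{1/4})$. Since $\log g(\theta)=\theta+O(\log\theta)$ for large $\theta$, this is the same as $\log^+(1/\mu)=o(\ell^{1/4})$.

**Corollary 1.14.** *Freedman's conclusion follows from his conditions on the coefficients and (1.2). The first two growth conditions are not needed.*

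For smooth data the hypotheses are easy to check. For $s>0$, put $\psi(s)=(e^\vartheta-1)/\sqrt{2g(\vartheta)}$, where $g(\vartheta)=1/s$.

**Corollary 1.15.** *Let $\alpha_n,\beta_n,f_n$ converge in $C^2(I)$ to $\alpha>0$, $\beta$, $f>0$. Suppose that, uniformly on $J$,*
$$\alpha_j=\alpha_n(t_{nj})+o(1/\ell),\qquad \beta_j=\beta_n(t_{nj})+o(1/\ell),\qquad \mu_j=mf_n(t_{nj})\,[1+o(1/\ell)],$$
*where $m=m_n$ satisfies $mf_n\ge\varepsilon$ and $m/\ell\to\lambda\in[0,\infty]$. Let*
$$\Gamma=\begin{cases}\alpha+\beta&\text{if }\lambda=\infty,\\ \alpha\,\psi(\lambda f)+\beta&\text{if }0<\lambda<\infty,\\ \alpha/\sqrt f&\text{if }\lambda=0.\end{cases}$$
*Suppose $\Gamma$ has a unique maximum, at an interior point $t_\infty$, with $\Gamma''(t_\infty)<0$. Then (1.5)–(1.7) and (1.9) hold, with $t_n,a,b,\rho$ as given in §5. Moreover:*

(a) *If $\lambda=\infty$, then (1.13) holds.*

(b) *If $f'(t_\infty)\ne0$, then (1.13) holds if and only if $\log^+(1/m)=o(\ell^{1/4})$.*

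(c) *If $f_n'(t_n)=0$ for all $n$, then (1.13) holds if and only if $\lambda=\infty$.*

For an example, take boxes $j=-n,\dots,n$, with $t_{nj}=j/n$. Drop $k=4n+2$ balls, with $p_j=(2+t_{nj})/k$, and let $V_j=(2-t_{nj}^2)N_j$. Here $m=1$, $f=2+t$, $\lambda=0$ and $\Gamma=2-t^2$. By (b), the location is asymptotically normal and the size double-exponential, although every expected count lies between 1 and 3. If the boxes are made equally likely, (c) shows that (1.13) fails.

Here is the heuristic behind (1.11). At the relevant height, asking for one more ball multiplies a tail probability by about $e^{-\theta}$. So the integer lattice is invisible when $\theta\to0$. Otherwise each box feels the lattice. However, the count needed to reach a given value of $V_j$ drifts with $j$. Across the boxes that compete for the maximum, it passes about $|\gamma|\sqrt\ell/\theta^2$ integers. When this number is large, the lattice effects average out.

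The necessity in 1.12 refers to the normalization (1.10). Section 4 shows that at the two boundaries no other normalization helps. Further beyond them, other normalizations are not studied.

Now for earlier work. Theorem 1.24 of [6] grew out of the study of histograms for sums by Diaconis and Freedman [4], [5], and the need for large-deviation corrections below (1.2) is pointed out in [6]. For equally likely boxes and no weights, the maximum count is treated by Kolchin, Sevast'yanov and Chistyakov [10]. It is double-exponential when $\mu/\ell\to\infty$, and discrete when $\mu=O(\ell)$. For identically distributed Poisson variables, see Anderson [1] and Anderson, Coles and Hüsler [2]. Recent accounts of the lattice oscillations in allocation problems are given by Ottolini [11] and by Gnedin, Janson and Malinovsky [7]. So the threshold $\mu/\ell\to\infty$ is familiar in the homogeneous case. The criterion (1.11), the return of the continuous limit for $\mu=O(\ell)$, and the exponent $1/4$ appear to be new.

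Three ideas are borrowed. The summation of tail probabilities around a quadratic peak follows [6]. The lattice factor in 2.12 is that of Bahadur and Ranga Rao [3]. The embedding in a Poisson process in §3 is classical; see Holst [8].

## 2. The Poisson case

In this section the $N_j$ are independent Poisson variables with means $\mu_j$, unless otherwise stated. The hypotheses of 1.12 are in force, but (1.11) is not assumed. The letter $C$ denotes positive constants which do not depend on $n$ or $j$.

Begin with three facts about a single box. By (1.3), $\ell=u(\theta-1+e^{-\theta})$. The last factor is at least $\theta^2/(2+\theta)$ and at least $(1-e^{-\theta})^2/2$. It is at most $\min(\theta,\theta^2/2)$. Hence
$$2\ell\le\theta^2u\le(2+\theta)\ell,\qquad \theta u\ge\ell,\qquad u-\mu\le\sqrt{2\ell u},\tag{2.1}$$
and likewise with subscripts $j$. Since $\mu\ge\varepsilon$ for large $n$, we have $\theta\le\ell+1$. So $0<d=O(\log\ell)$.

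Next, whether $N_j$ is Poisson or binomial, $E\exp(\theta_jN_j)\le\exp(u_j-\mu_j)$. Also $\theta_ju_j-u_j+\mu_j=\ell$. Therefore
$$P\{\theta_j(N_j-u_j)>x\}\le\varepsilon e^{-x}\quad\text{for all real }x.\tag{2.2}$$
Finally, if $N_j$ is Poisson and $N_j^*$ is Poisson with mean $u_j$, then
$$P\{N_j=r\}=\varepsilon\,e^{-\theta_j(r-u_j)}P\{N_j^*=r\}.\tag{2.3}$$
By Stirling's formula, $P\{N_j^*=r\}\le C/\sqrt{u_j}$ for all $r$. This probability is asymptotic to $1/\sqrt{2\pi u_j}$ when $u_j\to\infty$ and $r-u_j=o(\sqrt{u_j})$.

Neighboring boxes must now be compared. Regard $\theta$ and $u$ as functions of $\log\mu$, with $\ell$ fixed, and let primes denote derivatives. Differentiating (1.3) gives
$$\theta'=q-1,\qquad u'=uq,\qquad\text{where } q=(1-e^{-\theta})/\theta.\tag{2.4}$$
Note that $0<1-q\le\min(1,\theta/2)$. Uniformly over $|y_j|\le\log\ell$,
$$\theta_j-\theta\to0,\qquad \frac{\theta_j\sqrt{u_j}}{\theta\sqrt u}\to1,\qquad\text{and, under (1.9), }\ \frac{\theta_j}{\theta}=1+O\Big(\frac{\log\ell}{\sqrt\ell}\Big).\tag{2.5}$$
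Under (1.8), this follows from $\theta_j\le\theta\to0$ and (2.1). Under (1.9), it follows from (2.4), because $\log(\mu_j/\mu)=O(\log\ell/\sqrt\ell)$.

More is needed when $\theta$ is bounded away from 0, in which case (1.9) is the alternative in force. Put
$$\sigma=\frac{u'\gamma}{\rho\sqrt{2\ell}},\qquad \zeta=\frac{u'\kappa+u''\gamma^2}{4\rho^2\ell}.\tag{2.6}$$
By (2.1), $u$ is of exact order $\ell/\theta$. The function $q$ is of exact order $1/\theta$, and its first two derivatives with respect to $\theta$ are $O(1/\theta^2)$. So $u'$ is of exact order $\ell/\theta^2$, while $u''$ and $u'''$ are $O(\ell/\theta^3)$. Consequently *$|\sigma|$ is of exact order $|\gamma|\sqrt\ell/\theta^2$, and $\zeta=O(1/\theta^2)$.* Taylor's formula and (1.9) give
$$u_j=u+\sigma y_j+\zeta y_j^2+o\big((1+y_j^2)/\theta^2\big)\quad\text{uniformly over }|y_j|\le\log\ell.\tag{2.7}$$
Define
$$v(y,x)=u+\sigma y+\zeta y^2+\frac{x+\frac12y^2-d}{\theta}.\tag{2.8}$$

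Return to the general case, and put $D_j=2\ell(b-G_j)/a$. By (1.1), (1.4) and (1.10),
$$W_j=d-D_j+(A_j/a)\,\theta_j(N_j-u_j).$$
If $A_j>0$, then $W_j>x$ if and only if $N_j>v_j(x)$, where
$$v_j(x)=u_j+\frac{z_j(x)-d}{\theta_j},\qquad z_j(x)=x+\frac a{A_j}D_j+\Big(\frac a{A_j}-1\Big)(x-d).$$
If $A_j=0$, then $\tau_j$ is bounded away from 0 by (1.5), so $W_j\to-\infty$ by (1.7). For such $j$, put $z_j=v_j=\infty$.

**Lemma 2.9.** *The following hold uniformly over bounded $x$.*

(a) *For bounded $y_j$, we have $z_j(x)=x+\frac12y_j^2+o(1)$.*

(b) *There is a constant $C_1$ such that $z_j(x)\ge y_j^2/C_1-C_1$ for all $j\in J$ and all large $n$.*

(c) *If $\theta$ is bounded away from 0, then $v_j(x)=v(y_j,x)+o(1/\theta)$ for bounded $y_j$.*

*Proof.* Choose $\delta$ so that $\frac12\le A_j/a\le2$ and $D_j\ge\frac14y_j^2-1$ for $|\tau_j|\le\delta$ and large $n$. This is possible by (1.5) and (1.6). For these $j$,
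$$(a/A_j-1)(x-d)=O(|\tau_j|\log\ell)+o(1)=o(1+|y_j|).$$
This proves (b) for $|\tau_j|\le\delta$. It also proves (a), since $D_j=\frac12y_j^2+o(1)$ for bounded $y_j$.

If $|\tau_j|>\delta$, then $D_j\ge\ell/C$ by (1.7), and $A_j\le Ca$ by (1.5). So $z_j(x)=d+(a/A_j)(x-d+D_j)$ exceeds a positive multiple of $\ell$, while $y_j^2=O(\ell)$. This completes (b).

Claim (c) follows from (a), (2.5) and (2.7), because $z_j(x)-d=O(\log\ell)$. ∎

For the rest of this section, assume:

**(2.10)** $\theta$ has a limit in $[0,\infty]$, and if that limit is $\infty$, then $|\sigma|$ is bounded away from 0.

Since $\gamma$ is bounded, this forces $\theta=O(\ell^{1/4})$. Let $h=\rho\varepsilon\sqrt{2\ell}$ be the spacing of the $y_j$. The lattice enters through the function
$$\Pi_\theta(v)=\theta\sum_{r>v}e^{-\theta(r-v)}=\frac{\theta\,e^{-\theta(\lfloor v\rfloor+1-v)}}{1-e^{-\theta}},\tag{2.11}$$
the sum being over integers $r$. It has period 1 and mean 1, and lies between $e^{-\theta}$ and $1+\theta$. Also $|\partial\log\Pi_\theta/\partial\theta|\le1$.

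**Lemma 2.12.** *Let $|y_j|\le\log\ell$ and $v=u_j+(z-d)/\theta_j$. For large $n$ and all real $z$,*
$$P\{N_j>v\}\le Ch\,e^{-z}\,\Pi_\theta(v).$$
*Uniformly over such $j$ and bounded $z$,*
$$P\{N_j>v\}=[1+o(1)]\,\frac{h}{\sqrt{2\pi}}\,e^{-z}\,\Pi_\theta(v).$$

*Proof.* By (2.3),
$$P\{N_j>v\}=\varepsilon e^{d-z}\sum_{r>v}e^{-\theta_j(r-v)}P\{N_j^*=r\}.$$
The sum is at most $C\,\Pi_{\theta_j}(v)/(\theta_j\sqrt{u_j})$. By (2.5), $\theta_j\sqrt{u_j}$ may be replaced by $\theta\sqrt u$, and $\Pi_{\theta_j}$ by $\Pi_\theta$, with relative error $o(1)$. Since $\varepsilon e^d/(\theta\sqrt u)=h$, the first claim follows.

Now let $z$ be bounded, and fix $T>0$. By (2.1), $u_j\ge\ell/\theta_j\to\infty$ and $1/\theta_j\le\sqrt{u_j/(2\ell)}$. So the integers $r$ with $v<r\le v+1+T/\theta_j$ satisfy $r-u_j=o(\sqrt{u_j})$. For them, $P\{N_j^*=r\}$ is asymptotic to $1/\sqrt{2\pi u_j}$. The remaining $r$ carry at most a fraction $e^{-T}$ of the geometric series, and for them $P\{N_j^*=r\}\le C/\sqrt{u_j}$. Let $T\to\infty$. ∎

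Sums over $j$ will be replaced by integrals as follows. Let $K$ be an interval of bounded length. Let $w$ be a polynomial of degree at most two, with derivative $O(\sqrt\ell)$ on $K$. Let $F$ be $\phi$ or 1. Then
$$\sum_{y_j\in K}hF(y_j)\Pi_\theta(w(y_j))=\int_KF(y)\Pi_\theta(w(y))\,dy+o(1),\tag{2.13}$$
uniformly over $K$ within distance $O(\log\ell)$ of the origin. Indeed, the supremum and the total variation of the integrand are $O((1+\theta)\sqrt\ell)$, and $h(1+\theta)\sqrt\ell\to0$.

For a set $K$ of reals, let
$$\nu_n(K,x)=\sum_{y_j\in K}P\{W_j>x\}.$$
The next lemma disposes of the remote boxes. When $\theta\to\infty$, the bound $\Pi_\theta\le1+\theta$ is too weak for this, and the averaging is needed already.

**Lemma 2.14.** *For each $x$, $\displaystyle\lim_{B\to\infty}\limsup_n\ \nu_n(\{|y|\ge B\},x)=0$.*

*Proof.* There are $O(1/\varepsilon)$ boxes in $J$. By (2.2) and 2.9(b), those with $|y_j|>\log\ell$ contribute at most $C\exp\{d-(\log\ell)^2/C_1\}=o(1)$.

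Consider those with $|y_j|\le\log\ell$. If $\theta$ is bounded, then 2.12 and 2.9(b) give $P\{W_j>x\}\le Ch\exp\{-y_j^2/C_1\}$, which suffices.

Suppose $\theta\to\infty$. Let $i$ be an integer with $i\le|y_j|<i+1$, and put
$$v_j^*=u+\sigma y_j+\frac{i^2/(2C_1)-d-C_1-1}{\theta}.$$
By (2.7), $\theta(u_j-u-\sigma y_j)=O((1+i^2)/\theta)$. By (2.5), multiplying a quantity of size $O((\log\ell)^2)$ by $\theta_j/\theta$ or its reciprocal changes it by $o(1)$. Together with 2.9(b), these facts show that for large $n$, uniformly in $i$ and $j$,
$$v_j^*\le v_j(x)\qquad\text{and}\qquad \theta_j(v_j^*-u_j)+d\ge i^2/(4C_1)-C_1-2.$$
Hence, by 2.12,
$$P\{W_j>x\}\le Ch\exp\{-i^2/(4C_1)\}\,\Pi_\theta(v_j^*).$$
On each of the two unit intervals belonging to $i$, the quantity $v_j^*$ is linear in $y_j$ with slope $\sigma$. By (2.13), the sum of $h\Pi_\theta(v_j^*)$ over such an interval is at most $1+1/|\sigma|+o(1)$. This is bounded, by (2.10). Now sum over $i\ge B-1$. ∎

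**Lemma 2.15.** *Let $K$ be a bounded interval.*

(a) *If $\theta\to0$, then $\nu_n(K,x)\to e^{-x}\int_K\phi$.*

(b) *If $\theta$ is bounded away from 0, put*
$$F_n(K,x)=e^{-x}\int_K\phi(y)\,\Pi_\theta(v(y,x))\,dy.$$
*Then for each $\eta>0$,*
$$[1+o(1)]F_n(K,x+\eta)+o(1)\le\nu_n(K,x)\le[1+o(1)]F_n(K,x-\eta)+o(1).$$

*Proof.* In case (a), $\Pi_\theta\to1$ uniformly. So 2.9(a) and 2.12 give $P\{W_j>x\}=[1+o(1)]he^{-x}\phi(y_j)$, and the claim follows.

In case (b), 2.9(c) shows that for large $n$,
$$v(y_j,x-\eta)\le v_j(x)\le v(y_j,x+\eta).$$
Let $x'=x\pm\eta$. By 2.9(a) and (c), $\theta_j[v(y_j,x')-u_j]+d=x'+\frac12y_j^2+o(1)$. So 2.12 gives
$$P\{N_j>v(y_j,x')\}=[1+o(1)]\,he^{-x'}\phi(y_j)\,\Pi_\theta(v(y_j,x')).$$
Sum over $j$ and use (2.13). ∎

**Proposition 2.16.** *Assume (2.10). Let $\nu$ be a measure on the plane, finite on each set $\mathbb R\times(x,\infty)$. Suppose one of the following.*

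(a) *$\theta\to0$, and $\nu$ has density $\phi(y)e^{-x}$.*

(b) *$\theta$ is bounded away from 0, and $F_n(K,x)\to\nu(K\times(x,\infty))$ for bounded intervals $K$, whenever $x$ and the endpoints of $K$ avoid a certain countable set.*

*Then the points $(y_j,W_j)$ converge in law to the Poisson process with intensity $\nu$.*

*Proof.* Enlarge the countable set to include the coordinates of all horizontal and vertical lines of positive $\nu$-measure. Call a rectangle admissible if its coordinates avoid this set. By 2.15, with $\eta\downarrow0$ in case (b), $\nu_n(K,x)\to\nu(K\times(x,\infty))$ for admissible rectangles with $K$ bounded. By 2.14, the same is true for unbounded $K$.

The points are independent, and $\max_jP\{W_j>x\}\le C\varepsilon e^d\to0$ by (2.2) and 2.9(b). So the counts in finitely many disjoint admissible rectangles, bounded below in $x$, converge jointly to independent Poisson variables with means given by $\nu$. Convergence of these joint distributions implies convergence of the point processes [9, Theorem 4.2]. ∎

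## 3. The multinomial case

The $N_j$ are multinomial again. No upper bound on the $p_j$ has been assumed, and none is needed. Few boxes can have large $p_j$, and the others are insensitive to the exact number of balls.

**Lemma 3.1.** *Assume (2.10). The multinomial and Poisson counts can be constructed on one probability space so that, for each $x$, the two versions of $\{j\in J:W_j>x\}$ coincide with probability approaching one. Consequently, 2.16 holds for the multinomial counts.*

*Proof.* Of order $1/(\varepsilon\sqrt\ell)$ boxes have $|y_j|\le1$. Each has $\mu_j\ge\mu/2$, and $\mu=\ell/g(\theta)\ge\exp\{-O(\ell^{1/4})\}$. So $k\ge\varepsilon^{-1/2}$ for large $n$.

Drop balls at the times of a Poisson process of rate 1. Let $N_j(s)$ be the count in box $j$ at time $s$, and let $T$ be the arrival time of the $k$th ball. The $N_j(k)$ are the Poisson counts of §2, and the $N_j(T)$ are multinomial. Put $\xi=\ell/\sqrt k$. By Chebyshev's inequality,
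$$P\{|T-k|>\xi k\}\le1/\ell^2.$$

Boxes with $A_j=0$ can be ignored. For the others, put $x_j=z_j(x)-d$. By 2.9(b), $x_j\ge-C\log\ell$.

At most $\varepsilon^{-1/2}$ boxes have $p_j>\varepsilon^{1/2}$. By (2.2), the chance that one of them has $W_j>x$, in either model, is at most $2\varepsilon^{1/2}\ell^C\to0$.

Now let $p_j\le\varepsilon^{1/2}$, and $r=\lfloor v_j(x)\rfloor$. When $|T-k|\le\xi k$, the two models can disagree about box $j$ only if $r\ge0$ and
$$N_j(k-\xi k)\le r<N_j(k+\xi k).$$
Call the probability of this event $\pi_j$. Since $(1+s)^re^{-s\mu_j}\le e^{s(r-\mu_j)}$,
$$\pi_j=\mu_j\int_{-\xi}^{\xi}P\{N_j(k+sk)=r\}\,ds\le2\xi\mu_j\,e^{\xi|r-\mu_j|}\,P\{N_j(k)=r\}.$$
As $r>v_j(x)-1$, formula (2.3) gives $P\{N_j(k)=r\}\le C\varepsilon e^{\theta_j-x_j}/\sqrt{u_j}$. Thus
$$\pi_j\le C\varepsilon\,\xi\sqrt{u_j}\,\exp\{\xi|r-\mu_j|-x_j\}.$$
By (2.1), $\sqrt{u_j}\le\sqrt{\mu_j}+\sqrt{2\ell}$, so $\xi\sqrt{u_j}\le3\ell^{3/2}\varepsilon^{1/4}$. By (2.1) again,
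$$|r-\mu_j|\le1+\sqrt{u_j}\,\big(\sqrt{2\ell}+|x_j|\big).$$
For large $n$, the exponent is therefore at most $1+\frac12|x_j|-x_j\le C\log\ell$. So $\pi_j\le\ell^C\varepsilon^{5/4}$, and the sum of the $\pi_j$ over $J$ tends to 0.

This proves the first claim. It follows that the counts in any finite family of rectangles, bounded below in $x$, agree in the two models with probability approaching one. This gives the second claim. ∎

The following standard fact will be used. Suppose the points converge in law to a process which almost surely has a unique highest point. Then the maximum is unique with probability approaching one, and $(y_L,W_L)$ converges in law to that point. The reason is that under vague convergence, the points in a compact set with unoccupied boundary converge one by one [12, Proposition 3.13].

*Proof of sufficiency in 1.12.* Assume (1.11). It is enough to argue along subsequences on which $\theta$ has a limit in $[0,\infty]$. If the limit is 0, then 2.16(a) applies.

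If the limit is positive, then (1.11) gives $|\gamma|\sqrt\ell/\theta^2\to\infty$. So $|\sigma|\to\infty$, and (2.10) holds. Fix $x$ and a bounded interval $K$, and write $w(y)=v(y,x)$. On $K$,
$$dw/dy=\sigma+O(1),\qquad d^2w/dy^2=O(1).$$
Let $Q$ be the primitive of $\Pi_\theta-1$ which vanishes at the integers. Then $|Q|\le1$, whatever $\theta$ may be. Integration by parts gives
$$\int_K\phi(y)\,[\Pi_\theta(w(y))-1]\,dy=\int_K\frac{\phi(y)}{dw/dy}\,dQ(w(y))=O(1/|\sigma|).$$
So $F_n(K,x)\to e^{-x}\int_K\phi$, and 2.16(b) applies.

In both cases, 3.1 shows that the points converge to the Poisson process with intensity $\phi(y)e^{-x}\,dy\,dx$. Its highest point is unique, and has distribution function $\Phi(y)\exp\{-e^{-x}\}$. ∎

*Proof of necessity in 1.12.* This part is deterministic, and does not use (2.10). Suppose (1.11) fails. Pass to a subsequence on which $\theta^2\ge(1+|\gamma|\sqrt\ell)/C$. Then $\theta$ is bounded away from 0, and $\sigma$ is bounded. Write $u-d/\theta=r_n+\omega$, with $r_n$ an integer and $0\le\omega<1$.

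Suppose $(y_j,W_j)$ lies in the square $[-1,1]^2$. Then $N_j=v_j(W_j)$, so 2.9(c) gives
$$N_j=v(y_j,W_j)+o(1/\theta).$$
By (2.8), $v(y,x)-r_n$ is bounded on the square. So $i=N_j-r_n$ belongs to a finite set of integers which does not depend on $n$. Furthermore $R_{ni}(y_j,W_j)=o(1)$, uniformly, where
$$R_{ni}(y,x)=x+(\tfrac12+\theta\zeta)y^2+\theta\sigma y+\theta(\omega-i).$$

Divide each $R_{ni}$ by the largest of its coefficients in absolute value, which is at least 1. Along a further subsequence, each of these finitely many quotients converges to a nonzero polynomial. The zero sets of the limits form a closed, nowhere dense set. Choose a closed disc in the square which misses that set. For large $n$ in the subsequence, no point $(y_j,W_j)$ can lie in the disc. But the law in (1.13) gives the interior of the disc positive probability. So (1.13) fails. ∎

## 4. The boundary cases

Condition (1.11) is on the point of failing when $\theta$ and $\sigma$ are both bounded and $\theta$ is bounded away from 0. The same is true when $\theta\to\infty$ and $\sigma$ has a finite nonzero limit. For $|\gamma|$ bounded away from 0, the latter means that $\log(1/\mu)$ is of exact order $\ell^{1/4}$.

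Recall $\sigma$ and $\zeta$ from (2.6), and let $\omega$ be the fractional part of $u-d/\theta$. The convergence assumed below can always be arranged, in these two cases, by passing to a subsequence.

**Theorem 4.1.** *Assume (1.5)–(1.7) and (1.9). Suppose $\theta$ is bounded away from 0, and $\sigma,\zeta,\omega$ have finite limits $\bar\sigma,\bar\zeta,\bar\omega$.*

(a) *Suppose $\theta\to\infty$ and $\bar\sigma\ne0$. Put*
$$\hat y_r=\frac{r-\bar\omega}{\bar\sigma},\qquad \Lambda=\sum_{r\in\mathbb Z}\frac{\phi(\hat y_r)}{|\bar\sigma|}.$$
*Then the maximum is unique with probability approaching one, and $(y_L,W_L)$ converges in law to a pair $(Y,W)$ of independent variables, with*
$$P\{Y=\hat y_r\}=\frac{\phi(\hat y_r)}{|\bar\sigma|\Lambda},\qquad P\{W<x\}=\exp\{-\Lambda e^{-x}\}.$$

(b) *Suppose $\theta\to\bar\theta<\infty$. Then the points $(y_j,W_j)$ converge in law to a Poisson process carried by the curves*
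$$x=\hat x_r(y)=\bar\theta\,(r-\bar\omega-\bar\sigma y-\bar\zeta y^2)-\tfrac12y^2,\qquad r\in\mathbb Z.$$
*The intensity on the $r$th curve is $\bar\theta\,\phi(y)\exp\{-\hat x_r(y)\}\,dy$.*

*Proof.* Condition (2.10) holds in both cases. By 2.16(b) and 3.1, it remains to compute the limit of $F_n(K,x)$. As $\Pi_\theta$ is periodic, $v(y,x)$ may be replaced by
$$w(y)=\omega+\sigma y+\zeta y^2+(x+\tfrac12y^2)/\theta.$$

In case (a), $\zeta\to0$. So $w(y)\to\bar\omega+\bar\sigma y$ and $dw/dy\to\bar\sigma$, uniformly on $K$. On $[r-1,r)$, the function $\Pi_\theta$ is a probability density, which concentrates at $r$ as $\theta\to\infty$. Change variables from $y$ to $w$. If no $\hat y_r$ is an endpoint of $K$, the result is
$$F_n(K,x)\to e^{-x}\sum_{\hat y_r\in K}\phi(\hat y_r)/|\bar\sigma|.$$
The limiting intensity is a product measure with no mass on horizontal lines. So its highest point is unique, and has the stated law.

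In case (b), let $\bar w$ be the limit of $w$, so that $\bar\theta\,(r-\bar w(y))=\hat x_r(y)-x$. For $x$ outside a countable set, $\bar w(y)$ is an integer for only finitely many $y\in K$. Bounded convergence and (2.11) give
$$F_n(K,x)\to\int_K\phi(y)\,e^{-x}\,\Pi_{\bar\theta}(\bar w(y))\,dy=\int_K\bar\theta\,\phi(y)\sum_{r:\ \hat x_r(y)>x}e^{-\hat x_r(y)}\,dy.$$
This is the mass of $K\times(x,\infty)$ under the stated intensity. It is at most $(1+\bar\theta)e^{-x}$, whatever $K$ may be. ∎

*Note.* In neither case can another centering and scaling of $L$ and $V_L$ produce the limit in (1.13). In (a), the limit of $y_L$ is discrete and nondegenerate. In (b), if the curves are horizontal lines, the same is true of $W_L$. If they are not, $(y_L,W_L)$ has a limit with continuous marginals, concentrated on countably many curves. The claim now follows from the convergence of types theorem, applied to each coordinate.

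## 5. Proofs of the corollaries

With $g(\vartheta)=1/s$ as before, put $\chi(s)=\sqrt{2g(\vartheta)}/\vartheta$. Then (1.4) reads
$$A_j=\alpha_j\,\chi(\mu_j/\ell),\qquad G_j=\alpha_j\,\psi(\mu_j/\ell)+\beta_j.\tag{5.1}$$

*Proof of 1.14.* Since $g(\theta)\ge\theta^2/2$, condition (1.2) gives $\theta_j=o(1/\ell)$ uniformly on $J$. Both $\chi$ and $\psi$ are $1+O(\vartheta)$ for small $\vartheta$. Hence
$$A_j=\alpha_n(t_{nj})+o(1/\ell),\qquad G_j=(\alpha_n+\beta_n)(t_{nj})+o(1/\ell).$$
Take $a=\alpha_n(t_n)$ and $b=(\alpha_n+\beta_n)(t_n)$. The expansions at $t_n$ and the boundedness of $\alpha_n$ give (1.5) and (1.6). Uniform convergence and the uniqueness of the limiting maximum give (1.7). Condition (1.8) follows from (1.2). So (1.13) holds, and the maximum is unique with probability approaching one.

By (2.1), $d=\log(2\rho\ell)+o(1)$. Freedman's level for $V_L$ therefore corresponds to the level $\frac12x+\log(2\rho)+o(1)$ for $W_L$. Substitute this in (1.13). ∎

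*Proof of 1.15.* By (2.4), with $q=(1-e^{-\vartheta})/\vartheta$,
$$\frac{d\log\psi}{d\log s}=\frac1\vartheta-\frac12\coth\frac\vartheta2,\qquad \frac{d^2\log\psi}{(d\log s)^2}=(q-1)\Big(\frac1{4\sinh^2(\vartheta/2)}-\frac1{\vartheta^2}\Big),$$
$$\frac{d\log\chi}{d\log s}=\frac{1-q}{\vartheta}-\frac12.$$
All three are bounded. The first is negative. It tends to $0$ as $s\to\infty$ and to $-\frac12$ as $s\to0$. The second tends to 0 at both ends. Also $\psi(\infty)=1$ and $\psi(0+)=\infty$, so $\psi\ge1$. Finally, $\chi/\psi$ tends to 1 as $s\to\infty$ and to 2 as $s\to0$.

Put $s_n=m/\ell$. By the facts just listed, $\psi(s_nf_n)/\psi(s_n)$ converges in $C^2(I)$. The limit is $1$, or $\psi(\lambda f)/\psi(\lambda)$, or $f^{-1/2}$, according as $\lambda=\infty$, or $0<\lambda<\infty$, or $\lambda=0$. Let
$$\Gamma_n=\alpha_n\,\psi(s_nf_n)+\beta_n.$$
Then $\Gamma_n/\psi(s_n)$ converges in $C^2(I)$ to a positive multiple of $\Gamma$.

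Let $t_n$ maximize $\Gamma_n$. Then $t_n\to t_\infty$, and $\Gamma_n'(t_n)=0$ for large $n$. Take
$$b=\Gamma_n(t_n),\qquad a=\alpha_n(t_n)\,\chi(s_nf_n(t_n)),\qquad \rho^2=-\lim_n\Gamma_n''(t_n)/a.$$
The ratio $a/\psi(s_n)$ has a finite positive limit, so $\rho^2$ exists and is positive. By (5.1) and the bounds on the logarithmic derivatives,
$$A_j/a=1+O(|\tau_j|)+o(1/\ell),\qquad G_j=\Gamma_n(t_{nj})+o(a/\ell).$$
The first relation gives (1.5). The second gives (1.6), by Taylor's formula and convergence in $C^2$. It also gives (1.7), because the maximum of $\Gamma$ is unique.

Taylor's formula likewise gives (1.9), with
$$\mu=mf_n(t_n),\qquad \gamma=(\log f_n)'(t_n),\qquad \kappa=(\log f_n)''(t_n).$$
Claims (a)–(c) now follow from Theorem 1.12 and the remarks after it. ∎
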